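# Clustered Linear Contextual Bandits with Knapsacks: Tight $T^{2/3}$ Regret Against the Best Label-Blind Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits with knapsacks in which $K$ arms form clusters with hidden memberships. The regret bound of Deng, Mamakos and Song for this problem is linear unless almost every arm is sampled, and they asked whether the dependence on $K$ can be weakened. We show that all of its avoidable part can be removed. Our benchmark is the best algorithm that may use all $K$ arms and knows everything about the instance except which arm lies in which cluster. For separated clusters, a known noise family, and budgets proportional to the horizon $T$, we give an algorithm whose regret against this benchmark is sublinear in $T$ and does not depend on $K$, even logarithmically. When the context distribution is known or finitely supported, the regret is $\tilde O(T^{2/3})$. We prove a matching lower bound, so the usual $\sqrt T$ rate is unattainable. The algorithm clusters only once, on a random subset of logarithmic size.

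## 1 Introduction

In contextual bandits with knapsacks [BLS14, AD16], a decision-maker repeatedly sees a context for each arm, plays one arm, collects a reward, and spends limited resources. In online advertising the arms may be people, and there may be far more of them than the campaign has impressions. Learning is then possible only because people resemble one another. Deng, Mamakos and Song [DMS23] model this resemblance by placing the $K$ arms in $C$ hidden clusters, each with its own linear model of reward and consumption.

Their algorithm clusters a random subset of $N_{\mathcal S}$ arms and discards the rest. Its regret bound contains the term $\mathrm{OPT}(1-N_{\mathcal S}/K)$, where $\mathrm{OPT}$ is the reward of a policy that knows the cluster, or *label*, of every arm. Some loss of this kind is unavoidable, since an arm that has never been played has an unknown label. But discarding arms can be far from optimal. A decision-maker who understood the population would play unlabelled arms when their contexts are good, spend periods and budget on identifying others, and act on partial evidence about the rest. The best balance among these options solves a dynamic program over $K$ beliefs, and it depends on parameters that have to be learned. This leads to the following question.

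> *For any number of arms, can one algorithm do almost as well as the best algorithm designed for the true population?*

We show that it can, and we determine the optimal rate. Let $V$ be the largest expected reward that an algorithm can guarantee if it knows the linear models, the cluster sizes and the context distribution, but not the labels. With budget $B$ for each resource, our algorithm earns
$$V-\tilde O\big((1+V/B)\,T^{2/3}\big)$$
for every $K$, when the context distribution is known or finitely supported. For an arbitrary unknown distribution in $m$ dimensions, the same holds with $T^{1-1/(m+3)}$ in place of $T^{2/3}$ (Theorem 5.2). Hence, on every instance, our regret against $\mathrm{OPT}$ is the smallest possible up to an additive term free of $K$. The exponent $2/3$ is optimal even with four clusters, a known context distribution and a slack budget (Theorem 5.3).

The main difficulty is that a nearly optimal policy for an estimated model could behave badly in the true one. After $T$ periods the two models are easy to tell apart, so a total variation argument gives nothing. We let a planner buy labels at unit price and show that no single arm matters much to its value function, because another arm of the same cluster can stand in for it. The planner's loss therefore concentrates exponentially, which is enough to survive a change of measure when $K\ge T$. For $T^{2/3}<K<T$ the concentration is weaker. There we secretly label a random sample of the arms and use their outcomes to correct what the planner sees.

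Our result is statistical: the algorithm solves a dynamic program, and we do not claim polynomial running time. Unlike [DMS23], we also assume that the law of an outcome is a known function of its mean, as it is for independent Bernoulli outcomes.

### 1.1 Related Work

Linear contextual bandits with knapsacks were studied in [AD16]. Giving each arm its own parameter in that framework makes the regret polynomial in $K$. Known and finitely supported context distributions are considered in [BLS14] and [LS22], respectively. In the online clustering of bandits and related latent models [GLZ14, PSSJ23, LLA+23, LZ26], regret grows with the number of units being clustered. Subsampling works for many-armed bandits without contexts [BCZ+97, BHJK20, KZ20] because one good arm suffices there. With arm-specific contexts, every arm is occasionally the best.

Competing with an oracle that knows the parameters up to a permutation goes back to Robbins [Rob51]. See [VV16, PW21] for modern results in estimation. With a known prior, Guha and Munagala [GM13] give constant-factor approximations for Bayesian bandits. Simchowitz et al. [STK+21] bound the sensitivity of Thompson sampling and related algorithms by $O(T^2\epsilon)$, where $\epsilon$ is the total variation error of the joint prior. They learn the prior from many separate tasks, whereas we have one task and compete with the optimal policy. We know of no earlier bound for the model of [DMS23] that is sublinear, free of $K$, and holds against a benchmark using all the arms.

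Several of our tools have precedents. We use the Bellman martingale as in [AGS14], simulate one experiment by another in the spirit of [Bla53], explore by largest uncertainty as in [ZDLB21], and control leverage by uniform sampling as in [CLM+15].

### 1.2 Organization

Section 2 defines the problem. Section 3 covers clustering and estimation, and Section 4 studies the planner. Section 5 gives the algorithm and both main theorems. Section 6 lists open questions. The appendix contains the proofs.

## 2 Problem Definition and Notation

There are $K$ arms, $T$ periods, and $d$ resources with budget $B$ each. Arm $a$ has a hidden label $c(a)\in[C]=\{1,\dots,C\}$. Cluster $c$ contains a fraction $p_c\ge p_{\min}$ of the arms. In period $t$ the algorithm sees all contexts $x_t(a)\in[0,1]^m$ and plays an arm or the no-op. It then observes an *outcome* $y_t\in[0,1]^{d+1}$, whose coordinate $0$ is the reward and whose other coordinates are the consumptions. The no-op has outcome zero. No reward is counted from the first period in which the total consumption of some resource exceeds $B$.

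**Assumption 2.1 (Linearity and i.i.d. context).** Contexts are i.i.d. across arms and periods, with law $D$. An arm of cluster $c$ with context $x$ has mean outcome $f_c(x)=(\mu_c^\top x,\,W_c^\top x)$, where $\mu_c\in[0,1]^m$ and $W_c\in[0,1]^{m\times d}$.

**Assumption 2.2 (Known noise family).** There are a known closed set $\mathcal M\subseteq[0,1]^{d+1}$ and known laws $(P_u)_{u\in\mathcal M}$, where $P_u$ has mean $u$. For $x\in\operatorname{supp}D$ we have $f_c(x)\in\mathcal M$. Given the past, the contexts and the action, the outcome has law $P_{f_c(x)}$. For some $\Gamma\ge1$, as measures,
$$|P_u-P_{u'}|\le\Gamma\|u-u'\|_\infty\,P_{u'}\qquad\text{whenever }\Gamma\|u-u'\|_\infty<1 .$$

Independent Bernoulli coordinates with means in $\{0,1\}\cup[b,1-b]$ satisfy this with $\Gamma=2(d+1)/b$.

**Assumption 2.3 (Separation).** $\mathbb E_{x\sim D}\|f_c(x)-f_{c'}(x)\|_\infty\ge\Delta>0$ for $c\ne c'$.

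The condition $\|\mu_c-\mu_{c'}\|_2\ge\xi$ of [DMS23], together with $\mathbb E[xx^\top]\succeq\lambda I$, gives $\Delta=\lambda\xi^2$.

The algorithm knows $T,B,C,p_{\min},\Delta$ and $\Gamma$. We write $A\lesssim A'$, or $A=\tilde O(A')$, if $A/A'$ is at most a fixed polynomial in $m,d,C,\Gamma,1/p_{\min},1/\Delta$ and $\log T$. **This notation never hides $K$ or $B$.** We may assume that $T$ exceeds any fixed polynomial of this kind, since our upper bound is trivial otherwise. The symbol $L$ denotes a sufficiently large constant times $\log(mdC\Gamma T/(p_{\min}\Delta))$. "With high probability" means with probability $1-O(T^{-2})$.

### 2.1 Benchmark

**Definition 2.4 (Label-blind benchmark).** Fix the linear models, the cluster sizes and $D$. Let $V$ be the supremum, over all algorithms, of the expected total reward when the labels are arranged uniformly at random among the arms. The algorithms may depend on all the fixed quantities.

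An algorithm can permute the arms at random. So $V$ is also the largest expected reward that can be guaranteed for every arrangement of the labels.

**Definition 2.5 (Regret).** $\mathrm{regret}(T)$ is $V$ minus the total reward collected.

The regret of [DMS23] equals $(\mathrm{OPT}-V)+\mathrm{regret}(T)$, and no algorithm can avoid the first term.

That term can be linear. Take $K\ge2T$, $B=T$, two equal clusters, and contexts $(\chi,1)$ with $\chi\sim\mathrm{Bernoulli}(1/K)$. The first cluster has reward $\chi$ and consumption $1$, and the second has outcome zero. During the first $T/2$ periods, each cluster has at least $K/4$ unplayed arms. With constant probability, exactly two arms have $\chi=1$, both are unplayed, and their labels differ. Any algorithm then misses the reward at least half of the time, so $\mathrm{OPT}-V=\Omega(T)$. In the same example $V=\Omega(T)$, while an algorithm confined to a fixed set of $N_{\mathcal S}$ arms earns at most $TN_{\mathcal S}/K$.

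## 3 Preliminaries

### 3.1 Clustering Once

**Lemma 3.1.** After $\tilde O(1)$ periods spent on $O(L/p_{\min})$ random arms, with high probability we obtain a procedure $\mathrm{Label}(a)$ with the following property. It plays arm $a$ for $H=O(L/\Delta^2)$ periods and returns $c(a)$, up to a fixed renaming of the clusters, with error probability at most $T^{-4}$.

Our algorithm makes $O(T)$ calls to Label. We therefore analyze the run in which every call is correct, which agrees with the actual run with high probability.

### 3.2 Estimating the Model

Given samples $(x_i,y_i)$ from one cluster, let $M=I+\sum_ix_ix_i^\top$. The *ridge estimate* at $x$ is a point of $\mathcal M$ nearest in $\ell_\infty$ to $\sum_i(x^\top M^{-1}x_i)\,y_i$. Its error is at most $\beta\min\{1,\|x\|_{M^{-1}}\}$, where $\|x\|_A^2=x^\top Ax$ and $\beta=O(\sqrt{mL})$ (Lemma A.3).

Keep one regression per cluster, with matrix $M_c$, and put
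$$w(x)=\min\{1,\max_c\|x\|_{M_c^{-1}}\},\qquad N=\lceil T^{2/3}\rceil .$$
Repeat the following $N$ times. Play the arm with the largest $w(x_t(a))$, breaking ties uniformly at random, label it, and add the sample to its cluster's regression. From now on $M_c$, $w$ and the ridge estimates $\hat f_c$ denote the final values, and $\hat p$ is the empirical distribution of the $N$ labels.

**Lemma 3.2.** With high probability:

- a) $\|\hat f_c(x)-f_c(x)\|_\infty\le\beta w(x)$ for all $c$ and $x\in\operatorname{supp}D$;
- b) $\mathbb E\max_{a\in[K]}w(x(a))^2\lesssim1/N$ for fresh contexts;
- c) $\min_c\hat p_c\ge p_{\min}/2$ and $\sum_cp_c^2/\hat p_c-1\lesssim1/N$.

**Definition 3.3.** An *$(n,\gamma)$-estimator* uses the contexts of $n$ periods to return a law $\hat D$ supported in $\operatorname{supp}D$. With high probability, $(x(a))_a\sim D^{\otimes K}$ and $(x'(a))_a\sim\hat D^{\otimes K}$ must admit a coupling with $\mathbb E\max_a\|x(a)-x'(a)\|_\infty\le\gamma$. Given such an estimator, set
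$$R=T^{2/3}+n+\gamma T .$$

**Lemma 3.4.** For every $K$, one can achieve:

- a) $R=T^{2/3}$ if $D$ is known;
- b) $R\lesssim k^{1/3}T^{2/3}$ if $D$ is only known to have at most $k\le T$ support points;
- c) $R\lesssim T^{1-1/(m+3)}$ for arbitrary $D$.

We condition on the success of these estimates. Next we define initial beliefs $s^0_a$, which are distributions on $[C]$.

- If $K>N$, permute the names of the arms uniformly at random, and set $s_a^0=\hat p$ and $K'=\min\{K,T\}$.
- If $K\le N$, label every arm, let $s^0_a$ be the point mass at $c(a)$, and set $K'=T$.

In both cases put $J=K'/N\in[1,T^{1/3}]$.

Suppose a process touches at most $2T$ arms. When $K>N$, its labels can be dealt from a deck of $\min\{K,2T\}$ cards, one card whenever a new arm is touched. Let $\omega$ be the true law of the deck, which is sampling without replacement. Let $\hat\omega$ be its law when the labels are independent with laws $s^0_a$. When $K\le N$, both laws are the point mass at the true labelling.

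**Lemma 3.5.** $\mathbb E_{\hat\omega}[(\omega/\hat\omega)^2]\le e^{z_0}$ for some $z_0\lesssim J$.

### 3.3 Correcting an Outcome

Let $u=(u_c)$ and $u'=(u'_c)$ be lists of points of $\mathcal M$, and let $\min\{1,\Gamma\max_c\|u_c-u'_c\|_\infty\}\le\kappa\le1$. To *correct an outcome from $u$ to $u'$ at rate $\kappa$* means the following. With probability $1-\kappa$, report the outcome unchanged. With probability $\kappa$, make a *correction*: find the arm's label $c$ and report a fresh draw from
$$\big(P_{u'_c}-(1-\kappa)P_{u_c}\big)/\kappa .$$
This is a probability measure by Assumption 2.2. If the arm has label $c$ and the original outcome has law $P$, the report has law
$$P_{u'_c}+(1-\kappa)(P-P_{u_c}).\tag{1}$$

We mostly use the rate $\kappa(x)=\min\{1,3\Gamma\beta w(x)\}$. By Lemma 3.2 b), each period then has a correction with conditional probability $\lesssim T^{-1/3}$, however the arm is chosen. By Lemma A.1, with probability at least $1-2e^{-z}$,
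$$\text{the number of corrections in $T$ periods is }\lesssim T^{2/3}+z.\tag{2}$$

## 4 Planning with Hidden Labels

Fix a reward target $v$ and a reduced budget $B'$. In the *planning game*, labels are independent with laws $s_a^0$, contexts have law $\hat D$, and outcomes have laws $P_{\hat f_c(x)}$. There are two kinds of *moves*. One is an ordinary period. The other is a *query*, which reveals the label of one arm and takes no time. The game has $T$ periods, and budgets do not stop it. If $Y$ is the sum of the outcomes, the *loss* is
$$\#\text{queries}+\max\{0,\ v-Y_0,\ Y_1-B',\dots,Y_d-B'\}.$$

The posterior of the labels is always a product $s=(s_a)_a$. Let $U(t,s,Y)$ be the least expected remaining loss before period $t$, given beliefs $s$ and outcome sum $Y$. Each decision has finitely many options, and repeating a query is useless, so backward induction gives an optimal policy. We call it the *planner*.

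Write $s^{a\to c}$ for $s$ with $s_a$ replaced by the point mass at $c$. For a fixed state, let $G_a(x)$ be the expected value of $U$ after arm $a$ is played with context $x$. For the no-op, this value is $U(t+1,s,Y)$.

**Lemma 4.1 (Sensitivity).**

- a) $U$ is $1$-Lipschitz in $Y$ for the $\ell_\infty$ norm.
- b) $0\le U(t,s,Y)-\sum_cs_a(c)\,U(t,s^{a\to c},Y)\le1$.
- c) If $\sum_{b\ne a}s_b(c)\ge\nu>0$, then $U(t,s^{a\to c'},Y)\le U(t,s^{a\to c},Y)+(K+2T)/\nu$ for all $c'$.
- d) $|G_a(x)-G_a(x')|\le2\Gamma\max_c\|\hat f_c(x)-\hat f_c(x')\|_\infty$.

Let $\mathbb Q$ be the law of the game when the contexts come from the true $D$, with $U$ and the planner unchanged. Let $\Psi_i$ be the number of queries in the first $i$ moves plus the value of $U$ after them. Thus $\Psi_0=U(1,s^0,0)$, and the last value of $\Psi$ is the loss.

**Lemma 4.2 (Concentration).** Let $1\le u\le T^{1/3}$. For any policy, with $\mathbb Q$-probability at least $1-e^{-uJ}$,
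$$\Psi_i\ge\Psi_0-\tilde O(R\sqrt u)\qquad\text{for all }i\le2T.$$
For the planner, the same holds with $|\Psi_i-\Psi_0|\le\tilde O(R\sqrt u)$. The bounds do not depend on $v$ or $B'$.

By the first part, $\Psi_0$ is small as soon as some policy has a small loss with probability $e^{-\tilde O(J)}$. We build such a policy from the benchmark.

**Lemma 4.3 (The target is attainable).** There is $R_1\lesssim R$ such that $U(1,s^0,0)\le R_1$ whenever $0<\theta\le1/4$, $B'=(1-\theta/2)B$ and $v\le(1-4\theta)V$.

## 5 Algorithm

The algorithm runs the planner and edits its observations so that they nearly follow $\mathbb Q$. It uses $R_1$, a budget margin $R_2\lesssim R$, and a threshold $\tau<1$ with $1/\tau\lesssim T^{1/3}$. These are fixed in the proofs and depend only on known quantities.

**Algorithm 1**

1. Carry out Sections 3.1 and 3.2 to obtain Label, $\hat f$, $w$, $\hat D$ and $s^0$.
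2. Set $B'=B-R_2$. Let $v$ be the largest integer in $[0,T]$ for which $U(1,s^0,0)\le R_1$.
3. Run the planner for at most $2T$ moves. Answer its queries with Label. In each of its periods, show it the current contexts and take its action. When it plays arm $a$ with context $x$:
   - (i) If this is its first play of $a$, mark $a$ as *audited* with probability $1/J$.
   - (ii) For each $c$, let $\tilde f_c(x)$ be the current ridge estimate. Replace it by $\hat f_c(x)$ if $\|\tilde f_c(x)-\hat f_c(x)\|_\infty>2\beta w(x)$.
   - (iii) Report to the planner the outcome corrected from $\tilde f(x)$ to $\hat f(x)$ at rate $\kappa(x)$.
   - (iv) Call the play *heavy* if the sum of $w^2$ over the planner's plays of $a$, including this one, exceeds $\tau$. If the play is heavy or $a$ is audited, *record* it: label $a$ unless this step has done so before, and add the uncorrected sample to its cluster's regression.

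The regressions in step 3 continue those of Section 3.2, while $\hat f$, $M_c$ and $w$ stay frozen. The planner sees only the contexts, the reports, and the answers to its own queries. Let $\mathbb P$ be the law of step 3 when neither the real horizon nor the budgets interrupt it.

**Lemma 5.1 (Change of measure).** There are a high-probability event $\mathcal G$ and a number $z_*\lesssim J$ such that every event $\mathcal A$ concerning the planner's run satisfies
$$\mathbb P[\mathcal A\cap\mathcal G]\le\big(e^{z_*}\,\mathbb Q[\mathcal A]\big)^{1/2}.$$
On $\mathcal G$, there are $\tilde O(T^{2/3})$ corrections and $\tilde O(T^{2/3})$ arms with a recorded play.

The next theorem is the main result.

**Theorem 5.2.** Suppose Assumptions 2.1–2.3 hold. For every $K$, every $B$ and every arrangement of the labels, with high probability,
$$\mathrm{regret}(T)\le\tilde O\Big(\Big(1+\frac VB\Big)R\Big),$$
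with $R$ as in Lemma 3.4. In particular, $R=T^{2/3}$ for a known context distribution, and $R$ is sublinear in $T$ for every context distribution.

Since the regret is at most $T$, the bound also holds in expectation. One might expect that spreading exploration over the horizon would give a $\sqrt T$ rate. It does not.

**Theorem 5.3.** Let $C=4$, $m=6$, $d=1$, $B=T$, $p_{\min}=1/8$, $\Delta=1/2$ and $\Gamma=16$, with Bernoulli outcomes. For all large $T$ and all $K\ge2T$, there is a context distribution on six points such that every algorithm, even one that knows this distribution, has $\mathbb E[\mathrm{regret}(T)]=\Omega(T^{2/3})$ on some instance.

In the hard instances, early periods are best spent learning one of two attributes of many arms. Finding out which attribute is more valuable delays this investment, and a wrong choice cannot be undone later.

## 6 Discussion

The regret of [DMS23] splits into a cost of hidden labels and a cost of learning the model. The first is unavoidable. We have shown that the second can be bounded independently of $K$. For known or finitely supported contexts and budgets proportional to $T$, its worst case over $K$ is $\tilde\Theta(T^{2/3})$. Clustering once on a random subset, as [DMS23] propose, is thus compatible with the optimal rate, provided that the other arms remain available.

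We leave open whether this rate is attainable in polynomial time, and whether it holds for arbitrary unknown context distributions. We also do not know the rate without separation. The polynomial factors hidden in $\tilde O$ have not been optimized.

# Appendix

Appendix A states standard tools. Appendices B, C and D prove the results of Sections 3, 4 and 5.

## A Probability Tools

Write $\mathbb E_i$ for the conditional expectation just before the $i$-th variable is drawn.

**Lemma A.1 (Freedman-type inequality).** Let $\xi_i$ be martingale differences with $|\xi_i|\le b$, and let $0<\lambda\le1/b$. With probability at least $1-e^{-z}$, for all $j$,
$$\sum_{i\le j}\xi_i\le\lambda\sum_{i\le j}\mathbb E_i\xi_i^2+z/\lambda .$$
Consequently, if $S$ is a sum of adapted variables in $[0,b]$ and $\bar S$ is the sum of their conditional means, then $|S-\bar S|\le\bar S/2+2bz$ with probability at least $1-2e^{-z}$.

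This follows from $e^u\le1+u+u^2$ on $[-1,1]$ and Ville's maximal inequality.

**Lemma A.2 (Matrix Chernoff [Tro12]).** Let $S$ be a sum of independent positive semidefinite $m\times m$ matrices, with $A=\mathbb ES\succ0$ and each summand $\preceq\tau A$. Then $S\succeq A/2$ with probability at least $1-me^{-1/(8\tau)}$.

**Lemma A.3 ([APS11], Theorem 2 and Lemma 11).** Consider at most $2T$ samples from cluster $c$, where the inclusion of each sample is determined before its outcome is drawn. There is $1\le\beta=O(\sqrt{mL})$ such that, with probability at least $1-e^{-L}$, at all times and all $x\in\operatorname{supp}D$, the ridge estimate is within $\beta\min\{1,\|x\|_{M^{-1}}\}$ of $f_c(x)$ in $\ell_\infty$. Moreover, any sequence of at most $2T$ contexts satisfies
$$\sum_i\min\{1,\|x_i\|^2_{M_i^{-1}}\}=O(mL),\qquad M_i=I+\sum_{j<i}x_jx_j^\top.\tag{3}$$

The cited confidence bound is applied to each coordinate. Projecting onto $\mathcal M$ at most doubles the error.

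## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Sample $O(L/p_{\min})$ arms with replacement. With high probability they cover all clusters. Play each sampled arm $a$ for $T_0$ periods, and let $g_a$ be its ridge estimate.

The quantity $e(M)=\mathbb E_x\min\{1,\|x\|_{M^{-1}}^2\}$ decreases as samples are added. By (3) and Lemma A.1, its final value is $O(mL/T_0)$. So a suitable $T_0=O(\beta^2mL/\Delta^2)$ gives $\mathbb E_x\|g_a-f_{c(a)}\|_\infty\le\Delta/16$.

The distance $\mathbb E_x\|g_a-g_b\|_\infty$ is then at most $\Delta/8$ within a cluster and at least $7\Delta/8$ between clusters. Averaging over $O(L/\Delta^2)$ fresh contexts distinguishes the two cases for all pairs. Keep one estimate $g_c$ from each group.

The procedure $\mathrm{Label}(a)$ plays $a$ for $H$ periods and compares every pair $c<c'$. Let $\ell_x$ be a signed coordinate functional with $\ell_x(g_c(x)-g_{c'}(x))=\|g_c(x)-g_{c'}(x)\|_\infty$. Cluster $c$ wins if the average of
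$$\ell_x\big(y-(g_c(x)+g_{c'}(x))/2\big)\in[-1,1]$$
is positive, and $c'$ wins otherwise. The mean is at least $3\Delta/8$ if $c(a)=c$, and at most $-3\Delta/8$ if $c(a)=c'$. By Hoeffding's inequality, the true label wins all its comparisons except with probability $T^{-4}$. The procedure returns the label that wins all its comparisons, if there is one. ∎

### B.2 Proof of Lemma 3.2

Part a) is Lemma A.3. By symmetry, the arm selected in each repetition is uniform on $[K]$ and independent of its context and of the past. The $N$ labels are therefore i.i.d. with law $p$. Hoeffding's inequality gives c), since $\sum_cp_c^2/\hat p_c-1=\sum_c(p_c-\hat p_c)^2/\hat p_c$.

For b), the selected arm's label attains the maximum in the current definition of $w(x)$ with probability at least $p_{\min}$. Since $w$ only decreases, each repetition adds to the sums (3) a term whose conditional mean is at least $p_{\min}\mathbb E\max_aw(x(a))^2$, for the final $w$. These sums total $O(CmL)$. Lemma A.1 gives $Np_{\min}\mathbb E\max_aw(x(a))^2=O(CmL)$. ∎

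### B.3 Proof of Lemma 3.4

For a), take $\hat D=D$. Otherwise let $\hat D$ be the empirical law of the $nK$ observed contexts. Partition $\operatorname{supp}D$ into $k\le T$ cells of $\ell_\infty$-diameter at most $\delta$, with true and empirical masses $q_j$ and $\hat q_j$.

Bernstein's inequality gives $|\hat q_j-q_j|=O\big(\sqrt{q_jL/(nK)}+L/(nK)\big)$ for all $j$ with high probability. Hence $(\sqrt{\hat q_j}-\sqrt{q_j})^2=O(L/(nK))$. Squared Hellinger distance is subadditive over products, so $q^{\otimes K}$ and $\hat q^{\otimes K}$ are within $O(\sqrt{kL/n})$ in total variation. Coupling the cells gives $\gamma=\delta+O(\sqrt{kL/n})$.

For b), take $\delta=0$ and $n=\lceil k^{1/3}T^{2/3}\rceil$. For c), take a grid with $1/\delta=\lfloor T^{1/(m+3)}\rfloor$ and $n=\lceil T^{(m+2)/(m+3)}\rceil$. ∎

### B.4 Proof of Lemma 3.5

Assume $K>N$, and let $j\le2K'$ be the length of the deck.

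If $K\le T^2$, obtain a uniform arrangement by conditioning $K$ independent draws from $p$ on having counts $Kp$. This is the most likely of at most $(K+1)^C$ count vectors, so $\omega\le(T^2+1)^Cp^{\otimes j}$.

If $K>T^2$, each draw without replacement gives label $c$ with probability at most $p_c/(1-2/T)$. Hence $\omega\le e^8p^{\otimes j}$.

In both cases,
$$\mathbb E_{\hat\omega}[(\omega/\hat\omega)^2]\le e^{16}(T^2+1)^{2C}\Big(\sum_cp_c^2/\hat p_c\Big)^{2K'} .$$
By Lemma 3.2 c), the logarithm is $\lesssim1+K'/N\lesssim J$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

**a)** Use the same policy from both states. The terminal loss is $1$-Lipschitz.

**b)** A revealed label can be ignored, and an unrevealed one can be bought for $1$.

**c)** Starting from $s^{a\to c'}$, we imitate an optimal policy $\sigma$ for $s^{a\to c}$. Let $Z$ be the number of arms other than $a$ with label $c$. Query these other arms in uniformly random order until an arm $b$ with label $c$ is found or none remain. Given the labels, this takes at most $K/(Z+1)$ queries in expectation.

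Suppose $Z\ge1$. Run $\sigma$ with the contexts of $a$ and $b$ exchanged. When it plays $a$, play $b$. When it plays $b$ with context $x$, take the no-op and report a private draw from $P_{\hat f_c(x)}$. Answer queries about $a$ or $b$ with $c$, and pass all other moves through.

Given the labels and $b$, the simulated run has the law of $\sigma$ with $a$ labelled $c$. This law does not depend on $b$. Since $b$ is uniform among $Z$ arms, $\sigma$ plays it at most $T/Z\le2T/(Z+1)$ times in expectation. Each such play changes $Y$ by at most $1$ in $\ell_\infty$. If $Z=0$, simulate the plays of $a$ privately, at a cost of at most $T$.

The extra loss is thus at most $(K+2T)\,\mathbb E[1/(Z+1)]$. As $Z$ is a sum of independent indicators with $\mathbb EZ\ge\nu$,
$$\mathbb E\frac1{Z+1}=\int_0^1\mathbb E[r^Z]\,dr\le\int_0^1e^{-(1-r)\nu}dr\le\frac1\nu .$$

**d)** Let $\kappa=\min\{1,\Gamma\max_c\|\hat f_c(x)-\hat f_c(x')\|_\infty\}$. After playing $a$ at $x$, correct the outcome from $\hat f(x)$ to $\hat f(x')$, using a query when a correction is made. By (1), given the label, the report has the law of an outcome at $x'$. Continue with the policy that is optimal for that report. A correction costs one query and changes $Y$ by at most $1$, so $G_a(x)\le G_a(x')+2\kappa$. The reverse inequality is symmetric. ∎

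### C.2 Proof of Lemma 4.2

Put $z=uJ+L$. We use $O(C)$ events, each failing with probability at most $e^{-z}$. Under $\mathbb Q$ the beliefs are the true posteriors, because contexts carry no information about labels.

*Decomposition.* Suppose move $i$ starts at $(t,s,Y)$, concerns arm $a$, and ends with time index $t'$ and beliefs $s'$. Define
$$\delta_i=s'_a-s_a,\qquad h_i(c)=U(t',s^{a\to c},Y)-U(t',s^{a\to1},Y),$$
with both equal to zero for the no-op. Given the past, the contexts and the chosen move, $h_i$ is known and $\delta_i$ has mean zero. We claim that
$$\Psi_i-\Psi_{i-1}=\mathrm{gap}_i+\zeta_i+\langle h_i,\delta_i\rangle,\tag{4}$$
where $\mathrm{gap}_i\ge0$, the planner has $\mathrm{gap}_i=0$, $|\zeta_i|\le8$, and $|\mathbb E[\zeta_i\mid\text{past}]|\lesssim\gamma+T^{-1/3}$.

For a query, take $\zeta_i=0$ and $\mathrm{gap}_i=1+\sum_cs_a(c)U(t,s^{a\to c},Y)-U(t,s,Y)$.

For a period, Lemma 4.1 a) and b) give
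$$U(t+1,s',Y+y)=U(t+1,s,Y)+\langle h_i,\delta_i\rangle+e,\qquad|e|\le2 .$$
Thus $G_a(x(a))=U(t+1,s,Y)+\bar e$, where $\bar e\in[-2,2]$ is the mean of $e$ given the contexts and the action. Let $G_*$ be the minimum of these values over all actions, including the no-op. Take
$$\mathrm{gap}_i=\big(\mathbb E_{\hat D}G_*-U(t,s,Y)\big)+\big(G_a(x(a))-G_*\big),\qquad\zeta_i=\big(G_*-\mathbb E_{\hat D}G_*\big)+(e-\bar e).$$
The claims about $\mathrm{gap}_i$ are Bellman's equation, and $|\zeta_i|\le8$.

The mean of $\zeta_i$ is $\mathbb E_DG_*-\mathbb E_{\hat D}G_*$. For $x,x'\in\operatorname{supp}D$, Lemma 3.2 a) and $M_c\succeq I$ give
$$\|\hat f_c(x)-\hat f_c(x')\|_\infty\le m\|x-x'\|_\infty+\beta w(x)+\beta w(x'),\qquad w(x')\le w(x)+\sqrt m\,\|x-x'\|_\infty .$$
Lemma 4.1 d), the coupling of Definition 3.3 and Lemma 3.2 b) now bound this mean as claimed. By the maximal Azuma–Hoeffding inequality, the first $2T$ partial sums of the $\zeta_i$ have absolute value $\lesssim\gamma T+T^{2/3}+\sqrt{Tz}\lesssim R\sqrt u$.

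*The belief term.* If $K\le N$, every $\delta_i$ is zero and we are done. Assume $K>N$, and let $A=\sum_{i\le2T}\mathbb E_i\|\delta_i\|_2^2$.

Over $2T$ moves, $\sum_a\|s_a\|_2^2$ rises by at most $\min\{K,2T\}\le2K'$. Its increments $\langle s_a+s'_a,\delta_i\rangle$ have conditional mean $\mathbb E_i\|\delta_i\|_2^2$ and absolute value at most $\min\{1,2\|\delta_i\|_2\}$. Lemma A.1 with $\lambda=1/8$ gives $A-2K'\le A/2+8z$. Since $z/K'\lesssim u/N\le T^{-1/3}$, we obtain $A\le20K'$.

For any one predictable sequence $h'_i$ with $\|h'_i\|_\infty\le1$, Lemma A.1 with $\lambda=\sqrt{z/(CK')}\le1/2$ then gives
$$\Big|\sum_{i\le j}\langle h'_i,\delta_i\rangle\Big|\le21\sqrt{CK'z}\lesssim K'\sqrt{u/N}\qquad\text{for all }j\le2T.\tag{5}$$

First apply (5) to the $C$ coordinate vectors. It shows that, throughout the run,
$$\sum_bs_b(c)\ge Kp_{\min}/2-\tilde O(KT^{-1/6})\ge Kp_{\min}/4+1 .$$
Lemma 4.1 c) therefore gives $\|h_i\|_\infty\le g:=12T/(K'p_{\min})$ for every $i$.

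Then apply (5) to $h'_i=h_i\mathbf 1[\|h_i\|_\infty\le g]/g$. The partial sums of $\langle h_i,\delta_i\rangle$ have absolute value $\lesssim T\sqrt{u/N}\le R\sqrt u$. Summing (4) proves both statements. ∎

### C.3 Proof of Lemma 4.3

Let $\mathcal B$ be an algorithm with expected reward at least $V-1$ under every arrangement of the labels. We make it take no-ops once it exceeds a budget, so it consumes at most $B+1$ of each resource. In the true model its reward is at least $V-2$ with probability at least $1/T$.

We construct a policy for the game. It is used only in this proof and may depend on the true $f$. Toss independent coins, each with heads probability $\theta$, for every arm and every period. An arm whose coin is heads is *dropped* and receives a private label drawn from $s_a^0$. Let $\ell=\lceil\sqrt T\rceil$, and call the first $\ell$ plays of an arm by $\mathcal B$ *early* and the others *late*. Run $\mathcal B$ as follows.

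- Query each undropped arm after its $\ell$-th play.
- *Skip* a play if the arm is dropped, or if the play is late and the period's coin is heads. To skip, take the no-op and report a private draw from $P_{f_c(x)}$, where $c$ is the private or queried label.
- Otherwise play the arm, and report the outcome corrected from $\hat f(x)$ to $f(x)$ at rate $\kappa(x)$. Each correction uses one query.

By (1), whatever the coins are, $\mathcal B$ sees the true model with independent labels drawn from $s^0$. Its run is therefore independent of the coins. By Lemma 3.5 and Cauchy–Schwarz, its reward is at least $V-2$ with $\mathbb Q$-probability at least $\alpha:=T^{-2}e^{-z_0}$.

Condition on such a run. Each play is skipped with probability at most $2\theta$. By Markov's inequality, with probability at least $1/2$ the unskipped reward is at least $(1-4\theta)(V-2)$.

Let $S_j\le B+1$ be the consumption of resource $j$ reported to $\mathcal B$. Attach the early consumption of each arm to the arm's coin, and each late consumption to its period's coin. The skipped consumption is then at least a sum of independent variables in $[0,\ell]$ with total mean $\theta S_j$. By Lemma A.1, with probability at least $3/4$, the unskipped consumption of every resource is at most
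$$(1-\theta/2)S_j+O(\ell L)\le B'+O(\ell L).$$

All these events occur together with probability at least $\alpha/4$. By (2), there are $\tilde O(T^{2/3})$ corrections except with probability $\alpha/8$. There are at most $T/\ell$ other queries, and each correction changes the outcome sum by at most $1$. So with probability at least $\alpha/8$, the policy finishes within $2T$ moves with loss $\tilde O(T^{2/3})$.

Choose $u\lesssim1$ with $e^{-uJ}<\alpha/8$. This last event must then intersect the event of Lemma 4.2. Hence $\Psi_0\le R_1$ for some $R_1\lesssim R$ that does not depend on $\theta$ or $v$. ∎

## D Proofs for Section 5

### D.1 Proof of Lemma 5.1

Index the planner's periods by $t$. If it plays an arm with label $c$ and context $x$, put $e_t=2\Gamma\|f_c(x)-\tilde f_c(x)\|_\infty$. For the no-op put $e_t=0$. Step (ii) and Lemma 3.2 a) give $e_t\le6\Gamma\beta w(x)$.

By (1), the report has law $P_{\hat f_c(x)}+(1-\kappa(x))(P_{f_c(x)}-P_{\tilde f_c(x)})$. If $\kappa(x)<1$, Assumption 2.2 gives
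$$|P_{\tilde f_c(x)}-P_{f_c(x)}|\le(e_t/2)\,P_{f_c(x)}\le e_t\,P_{\hat f_c(x)} .$$
So in all cases the report has a density $\varphi_t$ with respect to $P_{\hat f_c(x)}$, and $|\varphi_t-1|\le e_t$.

Extend $\mathbb Q$ to the algorithm's hidden variables as follows. Draw the deck from $\hat\omega$, and draw the audit coins as usual. Draw each report from $P_{\hat f_c(x)}$. Then draw the uncorrected outcome and the correction coin from their $\mathbb P$-conditional law given the report, arbitrarily where that law is undefined. The planner's run has the law of Section 4. Together with the labels, it is independent of the audit coins.

The density of $\mathbb P$ with respect to $\mathbb Q$ is $\Phi=(\omega/\hat\omega)\prod_t\varphi_t$. Each $e_t$ is determined before its report, and the conditional $\mathbb Q$-mean of $\varphi_t^2$ is at most $1+e_t^2$. Therefore $\mathbb E_{\mathbb Q}[\Phi^2\exp(-\sum_te_t^2)]\le e^{z_0}$. By Cauchy–Schwarz, for every event $\mathcal A$ and every $z$,
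$$\mathbb P\Big[\mathcal A,\ \sum_te_t^2\le z\Big]\le\big(e^{z_0+z}\,\mathbb Q[\mathcal A]\big)^{1/2}.\tag{6}$$
We use (6) twice, first with a crude bound on $\sum_te_t^2$ and then with a sharp one.

*The crude bound.* By Lemmas 3.2 b) and A.1, with high probability
$$\sum_t\max_aw(x_t(a))^2\lesssim T^{1/3}.\tag{7}$$
In that case $\sum_te_t^2\le z_1$ for some $z_1\lesssim T^{1/3}$. Set $\tau=1/(8(z_0+z_1+L))$.

*The recorded plays are representative.* Let $M_{c,t}$ be the matrix of regression $c$ before period $t$. Let $\bar M_{c,t}$ be the matrix it would have if all the planner's plays were recorded. We claim that
$$M_{c,t}\succeq\bar M_{c,t}/(2J)\qquad\text{for all }c,t.\tag{8}$$

Work under $\mathbb Q$, and condition on the planner's run and the labels. For an arm $a$ of cluster $c$, let $S_a$ be the sum of $xx^\top$ over its non-heavy plays before $t$. These plays have $\sum w(x)^2\le\tau<1$. Hence $\operatorname{tr}(M_c^{-1}S_a)\le\tau$, and so $S_a\preceq\tau M_c$. Split $M_c$ into $\lceil1/\tau\rceil$ equal deterministic summands. Lemma A.2 gives
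$$M_c+\sum_{a\text{ audited}}S_a\succeq\frac12\Big(M_c+\frac1J\sum_aS_a\Big)$$
except with probability $me^{-1/(8\tau)}$. All heavy plays are recorded, so (8) fails with $\mathbb Q$-probability at most $mCTe^{-z_0-z_1-L}$. By (6) with $z=z_1$, it holds with high probability under $\mathbb P$.

*The sharp bound.* Under $\mathbb P$, whether a play is recorded does not depend on its outcome, so Lemma A.3 applies. On its event, no replacement occurs in step (ii), because $M_{c,t}\succeq M_c$. Together with (8), this gives
$$e_t^2\le8\Gamma^2\beta^2J\min\{1,\|x\|^2_{\bar M_{c,t}^{-1}}\}.$$
By (3), $\sum_te_t^2\le z_2$ for some $z_2\lesssim J$. Now (6) gives the stated inequality with $z_*=z_0+z_2$.

*Counting.* The corrections are bounded by (2). With high probability, $O(K'/J+L)=O(N+L)$ arms are audited. By (7), the number of arms with a heavy play is $\lesssim T^{1/3}/\tau\lesssim T^{2/3}$. Let $\mathcal G$ be the intersection of the high-probability events above. ∎

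### D.2 Proof of Theorem 5.2

First let the algorithm run without interruption. Apply Lemma 4.2 with $u=1+(z_*+L)/J\lesssim1$, and transfer its conclusion by Lemma 5.1. With high probability,
$$\Psi_i\le R_1+\tilde O(R)\qquad\text{for all }i\le2T.$$
This also bounds the number of queries.

Call a real period *extra* if it is not one of the planner's periods. Step 1 takes $n+\tilde O(N)$ extra periods. Every query, correction, or arm with a recorded play costs at most $H$ more. By Lemma 5.1, we can therefore fix $R_2\lesssim R$ such that, with high probability,
$$\max_i\Psi_i+\#\text{corrections}+\#\text{extra periods}\le R_2.\tag{9}$$
None of these bounds depends on $B'$, so the choice of $R_2$ is not circular.

If $R_2\ge T$ or $B<8R_2$, then $V\le8(1+V/B)R_2$, and the theorem holds whatever the algorithm does. Assume otherwise. Then $v=0$ is admissible in step 2, since no-ops have loss zero. By (9), the planner makes fewer than $T$ queries and so completes its game.

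The true outcomes in the planner's periods differ from the reports only at corrections. By (9), the total consumption of each resource is at most $B'+R_2=B$, so no budget is exceeded. Stopping at real period $T$ removes at most as many planner periods as there are extra periods. By (9) again, the total reward is at least $v-R_2$.

Finally, Lemma 4.3 with $\theta=2R_2/B$ gives $v\ge(1-8R_2/B)V-1$. Hence
$$\mathrm{regret}(T)\le8R_2V/B+R_2+1.\qquad∎$$

### D.3 Proof of Theorem 5.3

**The instances.** Let $\Lambda=10^4$, $q=\Lambda/T$, $\eta=T^{-1/3}\le1/40$ and $t_0=\lfloor1/(10q)\rfloor$. A label is a pair of bits $(b_1,b_2)$. The contexts are the six standard basis vectors, three for each *side* $i\in\{1,2\}$.

| Context of side $i$ | Probability | Mean reward | Consumption |
|---|---|---|---|
| probe | $1/2-2q$ | $1/2$ | $b_i$ |
| large | $q$ | $b_i$ | $b_i$ |
| small | $q$ | $b_i(5/8\pm\eta)$ | $b_i$ |

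The sign is $+$ on one *favoured* side and $-$ on the other. Draw the labels independently and uniformly, and let $\mathbb P_i$ be the resulting law when side $i$ is favoured. Except with probability $e^{-\Omega(T)}$, all proportions are at least $1/8$, and the instance has the stated parameters. The budget never binds.

Call a pair (arm, side) a *slot*. Playing an arm reveals the bit of the slot to which its context belongs, and unrevealed bits remain independent and fair. A slot is *good* if its bit has been revealed to be $1$. We measure rewards net of $1/2$ per period, and put $\alpha=1/8+\eta\le0.15$.

**An auxiliary problem.** The state is a number $k$ of slots. In each period, each slot independently offers a prize $1/2$ with probability $q$, a prize $\alpha$ with probability $q$, and nothing otherwise. Let $\Pi_k$ be the best prize, or $0$ if there is none. The player either takes $\Pi_k$ or probes, and probing adds a slot with probability $1/2$. The optimal values satisfy $F_{T+1}=0$ and
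$$F_t(k)=F_{t+1}(k)+\mathbb E\max\{\Pi_k,g_t(k)\},\qquad g_t(k)=\tfrac12\big(F_{t+1}(k+1)-F_{t+1}(k)\big).$$
An extra slot can be ignored, and its prizes are worth at most $q$ per period. Therefore
$$0\le g_t(k)\le q(T-t)/2.\tag{10}$$

We claim that
$$g_t(k)\ge0.3\qquad\text{for }t,k\le t_0.\tag{11}$$
On one hand, $F_t(k)-F_{t+1}(k)\le g_t(k)+qk\le g_t(k)+0.1$. On the other hand, the player can follow an optimal policy for $T-t$ periods and take the best prize in the one remaining period. That policy may be assumed to probe whenever there is no prize. While there are fewer than $2/q$ slots, it thus gains one with probability at least $(1-2q)^{2/q}/2\ge e^{-5}/2$ per period. Since $(T-t)e^{-5}/2\ge4/q$, it reaches $2/q$ slots with probability $1-o(1)$. Hence
$$F_t(k)-F_{t+1}(k)\ge(1-o(1))(1-e^{-2})/2\ge0.4,$$
which proves (11).

**Regret as a sum of gaps.** An algorithm that knows the favoured side can imitate the auxiliary problem on that side. At least $K-T\ge T$ of its slots are unrevealed, so a probe is always available, except with probability $e^{-\Omega(T)}$. Given the cluster sizes, the labels are uniformly arranged. Hence $\mathbb EV\ge T/2+F_1(0)-O(1)$.

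Now consider any algorithm. Let $k_t$ be its number of good slots before period $t$, and write $g_t=g_t(k_t)$. Let $\Pi'_t$ be the best prize shown on a good slot, counting large contexts as $1/2$ and all small contexts as $\alpha$. Given the past, the law of $\Pi'_t$ differs from that of $\Pi_{k_t}$ only through arms with two good slots. Each such arm contributes $O(q^2)$ in total variation, for a total of $O(1/T)$.

Let $A_t$ be the mean of the net reward plus $F_{t+1}(k_{t+1})-F_{t+1}(k_t)$, given the past, the contexts and the action. Its values are as follows.

| Action | $A_t$ |
|---|---|
| probe or large context, unrevealed slot | $g_t$ |
| large context, good slot | $1/2$ |
| small context, unrevealed slot | at most $g_t-1/8$ |
| small context, good slot | $\alpha$ if favoured, otherwise $\alpha-2\eta$ |
| anything else | at most $0$ |

Thus $\mathrm{gap}_t:=\max\{\Pi'_t,g_t\}-A_t\ge0$. Telescoping the recursion for $F$ gives
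$$\mathbb E\sum_t\mathrm{gap}_t=F_1(0)-\mathbb E[\text{net reward}]\pm O(1).$$
Suppose the algorithm has expected regret at most $\varepsilon T^{2/3}$ on every instance with the stated parameters. Then, for large $T$, under both $\mathbb P_1$ and $\mathbb P_2$,
$$\mathbb E\sum_t\mathrm{gap}_t\le2\varepsilon T^{2/3}.\tag{12}$$

**The first $t_0$ periods.** By (11), every action outside the first two rows of the table has gap at least $1/8$. In expectation there are at most $16\varepsilon T^{2/3}$ such actions, and they include all plays of small contexts. Only these plays distinguish $\mathbb P_1$ from $\mathbb P_2$, and each contributes $O(\eta^2)$ to the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, the two laws of the first $t_0$ periods are within $O(\sqrt\varepsilon)$ in total variation. This is at most $0.1$ for small $\varepsilon$.

In each of these periods, a good slot shows a large context with probability at most $qt_0\le0.1$. Let $k^{(i)}$ be the number of good slots on side $i$ after period $t_0$. Then
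$$\mathbb E_{\mathbb P_1}\big[k^{(1)}+k^{(2)}\big]\ge\tfrac12\big(0.9\,t_0-16\varepsilon T^{2/3}\big)\ge0.4\,t_0 .$$
Since $k^{(1)}\le t_0$, it follows that $\mathbb E_{\mathbb P_1}k^{(2)}+\mathbb E_{\mathbb P_2}k^{(1)}\ge0.3\,t_0$. So under one of the two laws, the number $k^-$ of good slots on the disfavoured side after period $t_0$ has mean at least $0.15\,t_0$.

**The last $t_0$ periods.** Here $g_t\le0.05$ by (10). Consider the event that one of these $k^-$ slots shows a small context, while every other arm with a good slot shows a probe. Its conditional probability is at least $k^-q(1-4q)^T\ge k^-qe^{-5\Lambda}$. On this event $\Pi'_t=\alpha$, and every action has $A_t\le\alpha-2\eta$. Therefore
$$\mathbb E\sum_t\mathrm{gap}_t\ge t_0\cdot0.15\,t_0\,q\,e^{-5\Lambda}\cdot2\eta=\Omega(T^{2/3}),$$
with a constant that does not depend on $\varepsilon$. This contradicts (12) when $\varepsilon$ is a small enough absolute constant. ∎
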